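# On the Exactness of the Parameterized Minimum Volume Outer Ellipsoid of a Minkowski Sum of Ellipsoids

Claude

*Autonomous unpublished manuscript*

**Abstract.** Halder proved that a fixed point iteration converges to the parameterized minimum volume outer ellipsoid (MVOE) of the Minkowski sum of two ellipsoids. We study the corresponding joint iteration for $K$ ellipsoids in $\mathbb R^d$, and compare its limit with the smallest of all outer ellipsoids. For every input, the ratio of the two volumes has a bound independent of $d$. Our main result is a sharp threshold for randomly oriented summands. With high probability, the limit is exactly the Löwner–John ellipsoid if $K\le(1-\delta)d$, and is strictly larger in volume if $K\ge(1+\delta)d$.

## I. Introduction

The Minkowski sum of ellipsoids $\mathcal E_1,\dots,\mathcal E_K\subset\mathbb R^d$ is the convex body
$$\mathcal Z:=\{z_1+\dots+z_K : z_k\in\mathcal E_k\}.$$
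Such sums describe the reach sets of a linear system
$$x(t+1)=F(t)x(t)+u(t)\tag{1}$$
with ellipsoidal bounds on the inputs, where each time step adds a summand. To keep a description of fixed size, one encloses $\mathcal Z$ in a single ellipsoid. The enclosure of least volume is unique, and is called the Löwner–John ellipsoid $\mathcal E_{\rm LJ}$ [1].

In practice, volume is minimized over a family with one weight per summand. We denote the optimal member by $\mathcal E_+$. Durieu, Walter and Polyak [2] showed that this problem is convex. For $K=2$, Halder [3] proved uniqueness of the optimal parameter and global convergence of a fixed point iteration. He treated $K>2$ pairwise, which can be suboptimal [4, Table I]. Kaminaga and Sasahara recently gave algorithms that optimize all weights together, also for matrix ellipsoids [5], [6]. They showed in [6] that $\mathcal E_+$ coincides with the output of the $\mathcal S$-procedure semidefinite program (SDP) of [7].

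These results concern optimality within the family. The cost of restricting to the family is
$$\rho:=\mathrm{vol}(\mathcal E_+)/\mathrm{vol}(\mathcal E_{\rm LJ})\ge1 .$$
Classically, $\rho=1$ for $K=2$ [8]. For general $K$, the best guarantee we know of is $\rho\le(\pi/2)^{d/2}$, due to Ben-Tal and Nemirovski [9, Ch. 4].

The points where $\mathcal E_+$ touches $\mathcal Z$ are given by $K-1$ homogeneous quadratic equations. Solvability of such systems was studied by Barvinok and Rudelson [10], whose criterion covers on the order of $\sqrt d$ random equations, and by Montanari and Subag [11], who solve $d-O(\sqrt{d\log d})$ Gaussian equations. To get $\rho=1$ we need more: the solutions must be spread well enough to exclude every smaller ellipsoid, including those chosen after seeing the data.

This paper strengthens the convergence theorem of [3] in three steps:

1. For every $K$, a joint iteration converges to $\mathcal E_+$ at rate $2^{-n}$ (Proposition 1). This step adapts a known argument for Lewis weights [12], [13].
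2. For every input, $\log\rho\le\min\{K,\chi\}$, where $\chi$ is the mutual condition number of the summands (Theorem 1).
3. For randomly oriented summands, the iteration converges to $\mathcal E_{\rm LJ}$ itself up to $K=(1-\delta)d$, and this fails from $K=(1+\delta)d$ on (Theorem 2, the main result).

Section II introduces the iteration, and Section III gives the deterministic analysis. Section IV proves the threshold. Examples and conclusions follow in Sections V and VI.

### Preliminaries

*1) Notations.* We write $|x|$ for the Euclidean norm. For a $d\times d$ matrix $M$, let $\tau(M):=\mathrm{trace}(M)/d$. The operator and Frobenius norms are $\|M\|$ and $\|M\|_F$. We also use the normalized norms $\|M\|_2:=\|M\|_F/\sqrt d$ and $\|M\|_1:=\tau((M^\top M)^{1/2})$. They satisfy $\|M\|_1\le\|M\|_2\le\|M\|$ and $|\tau(MN)|\le\|M\|_1\|N\|$. Codimensions are taken in $\mathbb R^d$.

*2) Ellipsoids.* For $Q\succ0$, let $\mathcal E(Q):=\{z:z^\top Q^{-1}z\le1\}$. Its support function is $\sqrt{x^\top Qx}$, and its volume is proportional to $\sqrt{\det Q}$. Translating the summands only translates $\mathcal Z$, so we take $\mathcal E_k=\mathcal E(Q_k)$. By symmetry and uniqueness, $\mathcal E_{\rm LJ}=\mathcal E(L)$ for some $L\succ0$.

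## II. Outer Ellipsoid for $K$ Summands

### A. Parameterization

For positive weights $\alpha_1,\dots,\alpha_K$ with sum one, let
$$Q(\alpha):=\sum_{k=1}^K\alpha_k^{-1}Q_k .$$
The support function of $\mathcal Z$ is $h(x)=\sum_k\sqrt{x^\top Q_kx}$. By Cauchy–Schwarz, $h(x)^2\le x^\top Q(\alpha)x$, so $\mathcal Z\subset\mathcal E(Q(\alpha))$. The parameterized MVOE minimizes $\log\det Q(\alpha)$.

### B. Fixed Point Iteration

We iterate the map $g$ given by
$$g_k(\alpha):=\frac{\sqrt{\tau(Q(\alpha)^{-1}Q_k)}}{\sum_j\sqrt{\tau(Q(\alpha)^{-1}Q_j)}} .\tag{2}$$
For $K=2$ and $\beta=\alpha_1/\alpha_2$, this is the iteration of [3]. Distances between weight vectors are measured in the Hilbert metric
$$d_{\rm H}(\alpha,\alpha'):=\log\max_k(\alpha_k/\alpha_k')-\log\min_k(\alpha_k/\alpha_k').$$
The following contraction argument is that of Cohen and Peng [12]; see [13] for block versions.

**Proposition 1.** *The function $\log\det Q(\alpha)$ has a unique minimizer $\alpha^+$. For every initial $\alpha$,*
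$$d_{\rm H}(g^n(\alpha),\alpha^+)\le2^{-n}d_{\rm H}(\alpha,\alpha^+).$$
*The matrix $Q_+:=Q(\alpha^+)$ satisfies*
$$\tau(Q_+^{-1}Q_k)=(\alpha_k^+)^2,\qquad k=1,\dots,K.\tag{3}$$

*Proof.* Let $a\le1\le b$ be the smallest and largest of the ratios $\alpha_k/\alpha_k'$. Then
$$b^{-1}Q(\alpha')\preceq Q(\alpha)\preceq a^{-1}Q(\alpha').\tag{4}$$
Hence $\tau(Q(\alpha)^{-1}Q_k)/\tau(Q(\alpha')^{-1}Q_k)\in[a,b]$ for all $k$. So $g$ contracts $d_{\rm H}$ by the factor $1/2$, and has at most one fixed point.

The objective tends to infinity at the boundary of the simplex, so a minimizer exists. At any minimizer, the Lagrange condition says that $\tau(Q(\alpha)^{-1}Q_k)/\alpha_k^2$ is independent of $k$. The common value is one, because $\sum_k\tau(Q(\alpha)^{-1}Q_k)/\alpha_k=1$. Thus every minimizer satisfies (3) and is a fixed point. ∎

From now on, $\mathcal E_+=\mathcal E(Q_+)$.

**Remark 1.** The pairwise recursion of [3] can lose a factor exponential in $d$, even for $K=3$. Take $Q_1=Q_3=\mathrm{diag}(2,1)$ and $Q_2=\mathrm{diag}(1,2)$. Merging in the order $1,2,3$ gives $\alpha_1=\alpha_2$, while uniqueness gives $\alpha_1^+=\alpha_3^+$. The two vectors could agree only at uniform weights. These violate (3), since $\tau(Q(\alpha)^{-1}Q_1)=13/120\ne1/9$. So the pairwise volume exceeds $\mathrm{vol}(\mathcal E_+)$. Replacing each $Q_k$ by $Q_k\otimes I_n$ raises the ratio of the two volumes to the $n$th power.

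## III. Analysis

### A. A Volume Guarantee for Every Input

Let $B_k:=Q_+^{-1/2}Q_kQ_+^{-1/2}/\alpha_k^+$. Then $\sum_kB_k=I$, and $\tau(B_k)=\alpha_k^+$ by (3). Define
$$\chi:=\max_{j,k}\frac{\lambda_{\max}(Q_j^{-1}Q_k)}{\lambda_{\min}(Q_j^{-1}Q_k)} .$$
The next proof uses Gaussian rounding, as in Nesterov's $\pi/2$ theorem [14], and a determinant inequality of Ball–Barthe type.

**Theorem 1.** *For all $d$, $K$ and $Q_1,\dots,Q_K\succ0$,*
$$\log\rho\le\sum_k\|B_k\|\le\min\{K,\chi\}.$$

*Proof.* After a linear change of coordinates, $Q_+=I$. Let $y$ be a standard Gaussian vector, and set $w_k:=\mathrm{trace}(B_k)$ and $\phi_k:=y^\top B_ky/w_k$. The point $z:=\sum_kQ_ky/\sqrt{y^\top Q_ky}$ lies in $\mathcal Z$, and
$$T:=\sqrt d\;\mathbb E[zy^\top]=\sum_kB_k\,\mathbb E[yy^\top\phi_k^{-1/2}].$$
In an eigenbasis of $B_k$, the last expectation is diagonal. Jensen's inequality with density $y_i^2$ bounds its entries:
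$$\mathbb E[y_i^2\phi_k^{-1/2}]\ge(\mathbb E[y_i^2\phi_k])^{-1/2}=(1+2\lambda_i(B_k)/w_k)^{-1/2}\ge e^{-\|B_k\|/w_k}.$$
Thus $T$ is symmetric and $T\succeq\sum_ke^{-\|B_k\|/w_k}B_k$. For a unit vector $v$, the numbers $v^\top B_kv$ sum to one, so concavity gives
$$\log(v^\top Tv)\ge-\sum_k(v^\top B_kv)\|B_k\|/w_k.$$
Summing over an eigenbasis of $T$ yields $\log\det T\ge-\sum_k\|B_k\|$.

Since $|L^{-1/2}z|\le1$, we have $\mathrm{trace}(L^{-1/2}T)\le\sqrt d\,\mathbb E|y|\le d$. The AM–GM inequality now gives $\det T\le\sqrt{\det L}=1/\rho$. This proves the first bound.

Clearly $\|B_k\|\le1$. Each ratio $x^\top Q_jx/x^\top Q_kx$ varies with $x$ by a factor of at most $\chi$, and so does their positive combination $x^\top Q_+x/x^\top Q_kx$. Hence $\|B_k\|\le\chi\,\tau(B_k)=\chi\alpha_k^+$. Summing over $k$ gives the second bound. ∎

### B. Optimality Condition

To decide whether $\rho=1$, define
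$$\mathcal C:=\mathrm{span}\{Q_k-(\alpha_k^+)^2Q_+\}_{k=1}^K,\qquad\mathcal V:=\{x:x^\top Cx=0\ \text{for all }C\in\mathcal C\}.$$
The cone $\mathcal V$ consists of the directions in which the support functions of $\mathcal Z$ and $\mathcal E_+$ agree. By (3), $\tau(Q_+^{-1}C)=0$ for all $C\in\mathcal C$. We use the following dual form of John's condition [1].

**Lemma 1.** *If $\rho>1$, there is a symmetric matrix $H$ such that*
$$\tau(Q_+^{-1}H)=0,\qquad x^\top Hx<0\quad\text{for all }x\in\mathcal V\setminus\{0\}.\tag{5}$$

*Proof.* By AM–GM, $\mu:=\tau(L^{-1}Q_+)\ge\rho^{2/d}>1$. The matrix $H:=Q_+L^{-1}Q_+-\mu Q_+$ satisfies the trace condition. Take $x\in\mathcal V$ with $x^\top Q_+x=1$. Then $x^\top Q_kx=(\alpha_k^+)^2$, so $Q_kx/\alpha_k^+\in\mathcal E_k$. Summing gives $Q_+x\in\mathcal Z\subset\mathcal E(L)$. Therefore $x^\top Hx\le1-\mu<0$. ∎

Adding an element of $\mathcal C$ to $H$ preserves (5).

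### C. Second Order Conditions

Define $q(x)\in\mathcal C$ by $\tau(q(x)C)=x^\top Cx$ for all $C\in\mathcal C$. Then $\mathcal V$ is the zero set of $q$. Let
$$\mathcal T_x:=\{y:y\perp x,\ y\perp Cx\ \text{for all }C\in\mathcal C\}.$$
For $y\in\mathcal T_x$ and real $a,b$, the cross term vanishes:
$$q(ax+by)=a^2q(x)+b^2q(y).\tag{6}$$
The next two lemmas apply (6) to penalty functions. Lowering a residual along such directions is also the idea behind the Hessian descent of [11].

**Lemma 2.** *Let $H$ satisfy (5), and let $\mathcal U$ be a nonzero subspace. There are a unit vector $x\in\mathcal U$ and a matrix $C\in\mathcal C$ such that $y^\top(H-C)y\le0$ for all $y\in\mathcal U\cap\mathcal T_x$.*

*Proof.* By compactness, $f(x):=x^\top Hx-t\|q(x)\|_2^2$ is negative on the unit sphere for some large $t>0$. Let $x$ maximize $f$ on the unit sphere of $\mathcal U$, and set $C:=2tq(x)$.

For a unit vector $y\in\mathcal U\cap\mathcal T_x$, the average of the two values $f(\sqrt{1-\varepsilon}\,x\pm\sqrt\varepsilon\,y)$ is at most $f(x)$. Using (6) and differentiating at $\varepsilon=0^+$, we get
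$$y^\top(H-C)y\le x^\top Hx-2t\|q(x)\|_2^2\le f(x)<0.\qquad∎$$

**Lemma 3.** *Let $v$ be a unit vector, $\mathcal U\subset v^\perp$ a subspace, and $\kappa>0$. Suppose that for every $x\in v+\mathcal U$ and every $C\in\mathcal C$ with $\|C\|_2=1$, some unit vector $y\in\mathcal U\cap\mathcal T_x$ has $y^\top Cy<-\kappa$. Then there is $u\in\mathcal U$ with $v+u\in\mathcal V$ and $\kappa|u|^2\le\|q(v)\|_2$.*

*Proof.* Let $u$ minimize $\kappa|u|^2+\|q(v+u)\|_2$ over $\mathcal U$, and put $x:=v+u$. Comparison with $u=0$ gives the bound on $|u|$.

If $q(x)\neq0$, choose $y$ for $C=q(x)/\|q(x)\|_2$. It is orthogonal to $x$ and $v$, and hence to $u$. By (6), the objective at $u+\sqrt\varepsilon\,y$ has derivative $\kappa+y^\top Cy<0$ at $\varepsilon=0^+$. This contradicts minimality, so $x\in\mathcal V$. ∎

## IV. Randomly Oriented Ellipsoids

### A. The Model

Let $Q_k=O_kD_kO_k^\top$, where the $D_k\succ0$ are deterministic diagonal matrices and the $O_k$ are independent Haar rotations. Since $D_k$ commutes with a reflection, the law of $Q_k$ is invariant under all orthogonal conjugations.

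Let $s_k:=\|D_k\|^{1/2}$ be the largest semi-axis of $\mathcal E_k$, with $s_1\ge\dots\ge s_K$. Write
$$Q_k=s_k^2(t_kI+G_k),\qquad\tau(G_k)=0 .$$
We let $d\to\infty$, with $K$ and the $D_k$ depending on $d$, under two assumptions.

* **(A1)** The summands are not nearly spherical, nor concentrated on $o(d)$ axes: $\tau(G_k^2)\ge\nu$ for all $k$, where $\nu>0$ is fixed.
* **(A2)** No summand dominates: $s_1/\sum_ks_k\to0$.

Both are conditions on the $D_k$ alone. We have $\|G_k\|\le1$, and (A1) gives $\nu\le t_k\le1$.

Fix $\delta\in(0,1)$. Constants below depend only on $\nu$ and $\delta$. "With high probability" (w.h.p.) means with probability tending to one. Each $o(1)$ is bounded by a deterministic null sequence, uniformly over the vectors and matrices being quantified.

We give samples $\mathbf G=(G_1,\dots,G_K)$ the distance $(\sum_k\|G_k-\tilde G_k\|_F^2)^{1/2}$. Each $G_k$ is a $2$-Lipschitz function of $O_k$. Concentration on products of rotation groups [15, Thm. 5.17] therefore gives, for $d\ge3$ and every $1$-Lipschitz function $f$,
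$$\mathbb P(|f(\mathbf G)-\mathbb Ef(\mathbf G)|\ge r)\le2e^{-\gamma_0dr^2},\tag{7}$$
where $\gamma_0>0$ is universal. If a set $\mathcal A$ of samples has probability at least $1/2$, then (7) shows that the mean distance to $\mathcal A$ is $O(d^{-1/2})$. So for $r\ge1$ and large $d$,
$$\mathbb P(\mathrm{dist}(\mathbf G,\mathcal A)\ge r)\le2e^{-\gamma_0dr^2/4}.\tag{8}$$

Put $G(c):=\sum_kc_kG_k$ and $X:=Q_+^{-1}/\tau(Q_+^{-1})$.

**Lemma 4.** *(a) If $K\le2d$, there is a constant $A$ such that w.h.p., for all $c\in\mathbb R^K$,*
$$\tfrac12\sqrt\nu\,|c|\le\|G(c)\|_2\le\|G(c)\|\le A|c|.\tag{9}$$
*This part does not use (A2).*

*(b) For any $K$, w.h.p. $\|X-I\|=o(1)$ and $\alpha_k^+=(1+o(1))\alpha_k^0$ for all $k$, where $\alpha_k^0:=s_k\sqrt{t_k}/\sum_js_j\sqrt{t_j}$.*

*Proof.* (a) For fixed unit vectors $c,x,y$, the function $x^\top G(c)y$ is centered and $1$-Lipschitz. The supremum of this trilinear form is at most twice its maximum over $1/6$-nets, which contain $e^{O(d)}$ triples. Thus (7) gives the upper bound.

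For a fixed unit $c$, we have $\mathbb E\|G(c)\|_2^2\ge\nu$, and $\|G(c)\|_2$ is $d^{-1/2}$-Lipschitz. So $\|G(c)\|_2\ge\frac34\sqrt\nu$ except with probability $e^{-\Omega(d^2)}$. A net of mesh $\sqrt\nu/(4A)$ gives the lower bound.

(b) Let $w_k:=s_k/\sqrt{t_k}$. Then $Q(\alpha^0)$ is a multiple of $(\sum_kw_kt_k)I+G(w)$. Since $w$ is deterministic, nets in $x$ and $y$ alone give $\|G(w)\|=O(|w|)$ w.h.p., for any $K$. By (A2),
$$|w|\le\Big(s_1\sum_ks_k/\nu\Big)^{1/2}=o\Big(\sum_kw_kt_k\Big).$$
So $Q(\alpha^0)$ has condition number $1+o(1)$. As $\tau(Q_k)=s_k^2t_k$, (2) gives $d_{\rm H}(\alpha^0,g(\alpha^0))=o(1)$. By Proposition 1 and the triangle inequality,
$$d_{\rm H}(\alpha^0,\alpha^+)\le2\,d_{\rm H}(\alpha^0,g(\alpha^0))=o(1).$$
Together with (4), this proves both claims. ∎

### B. Uniform Estimates for Tangent Spaces

In this subsection, $K\le(1-\delta)d$ and $\theta:=1-K/d\ge\delta$. For a unit vector $x$, let
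$$J_x:=[x,\,G_1x,\,\dots,\,G_Kx],$$
and let $P_x$ be the orthogonal projection onto $\ker J_x^\top$. The range of $P_x$ lies in $\mathcal T_x$. For symmetric $M$, define
$$\Delta_x(M):=P_xMP_x-\theta^2M-\theta(1-\theta)\tau(M)I .$$
The subtracted terms are the prediction of free probability for an independent random projection. We first treat fixed $x$.

**Lemma 5.** *There is a constant $b>0$ with the following properties.*

*(a) For a fixed unit vector $x$, w.h.p. $\sigma_{\min}(J_x)\ge b$.*

*(b) For fixed $x$ and fixed symmetric $S,M$ of operator norm $O(1)$, w.h.p. $\tau(S\Delta_x(M))=o(1)$.*

*(c) Let $J,\tilde J$ be $d\times(K+1)$ matrices with $\sigma_{\min}(\tilde J)\ge b$. The projections $P,\tilde P$ onto $\ker J^\top$ and $\ker\tilde J^\top$ satisfy $\|P-\tilde P\|_F\le\sqrt2\,\|J-\tilde J\|_F/b$.*

*Proof.* (a) Write
$$G_kx=\xi_kx+\zeta_ku_k,\qquad u_k\perp x,\quad|u_k|=1,\tag{10}$$
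where $\zeta_k>0$ almost surely. By invariance, the $u_k$ are independent and uniform on the unit sphere of $x^\perp$. We have $\mathbb E\xi_k=0$ and $\mathbb E|G_kx|^2\ge\nu$. So (7) gives $\zeta_k^2\ge\nu/2$ for all $k$, w.h.p.

A standard Gaussian $(d-1)\times K$ matrix has least singular value at least $\sqrt{d-1}-\sqrt K-r$, except with probability $e^{-r^2/2}$ [16, Thm. II.13]. Its columns have norm at most $2\sqrt d$ w.h.p. Normalizing them shows that $\sigma_{\min}([u_1,\dots,u_K])$ is bounded below by a positive constant w.h.p. Finally,
$$J_x=[x,\zeta_1u_1,\dots,\zeta_Ku_K]\begin{pmatrix}1&\xi^\top\\0&I\end{pmatrix}.$$
By (9), $|\xi|\le A$, so the inverse of the last factor has norm at most $1+A$.

(b) Put $n:=d-1$. The matrix $P_x$ is a uniformly random projection of rank $p:=n-K$ on $x^\perp$. Compressing $S$ and $M$ to $x^\perp$ changes each trace by $O(1/d)$. On that space, orthogonal invariance gives
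$$\mathbb E[P_xMP_x]=aM+a'\,\frac{\mathrm{trace}(M)}n\,I$$
for scalars $a,a'$. Taking $M=I$ gives $a+a'=p/n$. Taking the trace of this linear map on the space of symmetric matrices gives $a\,n(n+1)/2+a'=p(p+1)/2$. Hence $a=\theta^2+O(1/d)$ and $a'=\theta(1-\theta)+O(1/d)$.

So $\tau(S\Delta_x(M))$ has mean $O(1/d)$. It is $O(d^{-1/2})$-Lipschitz in $P_x$, and concentration on the rotation group of $x^\perp$ proves the claim.

(c) Since $PJ=0$ and $\tilde J\tilde J^\top\succeq b^2(I-\tilde P)$,
$$b^2\,\mathrm{trace}(P(I-\tilde P))\le\|P\tilde J\|_F^2\le\|J-\tilde J\|_F^2.$$
Since $\mathrm{rank}\,\tilde P\le\mathrm{rank}\,P$, we also have $\|P-\tilde P\|_F^2\le2\,\mathrm{trace}(P(I-\tilde P))$. ∎

The matrix $H$ in Lemma 1 depends on the data, so Lemma 5(b) cannot be applied to it. That estimate also fails to hold for all $S,M$ at once, as the choice $S=M=P_x$ shows. The next lemma supplies a substitute: no pair of matrices can violate it at most of the vectors of a large orthonormal set. Let $\ell:=\lceil\sqrt d\rceil$.

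**Lemma 6.** *With high probability, both of the following statements hold.*

*(a) For all symmetric $S,M$ with $\|S\|,\|M\|\le1$, and all orthonormal $x_1,\dots,x_\ell$, at least half of the indices $i$ satisfy $\tau(S\Delta_{x_i}(M))=o(1)$.*

*(b) For all orthonormal $x,x'$ and all $c,c'$ with $|c|,|c'|\le1$,*
$$\tau\big(M\Delta_x(G(c))\big)=o(1)\quad\text{for }M\in\{I,\ G(c),\ \Delta_{x'}(G(c'))\}.\tag{11}$$

*Proof.* (a) Fix $S,M,x_1,\dots,x_\ell$. Call an index $i$ good for a sample if the conclusions of Lemma 5(a) and (b) hold at $x_i$. By Markov's inequality, the set $\mathcal A$ of samples with at least $3\ell/4$ good indices has probability at least $1/2$. By (8), $\mathbf G$ is within distance $d^{5/8}$ of some $\tilde{\mathbf G}\in\mathcal A$, except with probability $e^{-\Omega(d^{9/4})}$.

Orthonormality of the $x_i$ gives
$$\sum_i\|J_{x_i}-\tilde J_{x_i}\|_F^2\le\sum_k\|G_k-\tilde G_k\|_F^2\le d^{5/4}.$$
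Thus at least $\ell/2$ indices are good for $\tilde{\mathbf G}$ and also satisfy $\|J_{x_i}-\tilde J_{x_i}\|_F^2\le4d^{3/4}$. For these, Lemma 5(c) gives $\|P_{x_i}-\tilde P_{x_i}\|_2=o(1)$. The estimate therefore transfers from $\tilde{\mathbf G}$ to $\mathbf G$.

The set of admissible $(S,M,x_1,\dots,x_\ell)$ contains a $1/d$-net of size $e^{O(d^2\log d)}$, for the maximum of the operator and Euclidean distances. A union bound covers all its points. Passing from a net point to a nearby point changes $S$ and $M$ by at most $1/d$, and each $J_{x_i}$ by at most $1$ in Frobenius norm. The comparison with $\tilde{\mathbf G}$ at the net point therefore still applies.

(b) Fix $x,x',c,c'$. We first prove (11) w.h.p. for these fixed values, by resampling the directions $u_k$ in (10).

Let $u_k^*$ be independent uniform unit vectors in $x^\perp$, independent of $\mathbf G$. Let $R_k$ be the hyperplane reflection exchanging $u_k$ and $u_k^*$, and put $G_k^*:=R_kG_kR_k$. Stars will denote quantities computed from $\mathbf G^*$.

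Let $\Gamma$ be the group of orthogonal maps fixing $x$. The joint law of $(G_k,G_k^*)$ is invariant under conjugation by $\Gamma$, and the two matrices lie in the same $\Gamma$-orbit. Averaging a test function over $\Gamma$ shows that they have the same law. Hence $\mathbf G^*$ has the law of $\mathbf G$. Moreover, $G_k^*x=\xi_kx+\zeta_ku_k^*$. So $P_x^*$ depends only on the $u_k^*$, and is independent of $\mathbf G$.

The differences $E_k:=G_k^*-G_k$ are independent and centered. They have rank at most two and norm at most one, so $\|E_k\|_F^2\le2$. By $\Gamma$-invariance, $\mathbb E|E_kx'|^2\le2/(d-1)$. Consequently,
$$\mathbb E\|G^*(c)-G(c)\|_F^2\le2,\qquad\mathbb E\|J_{x'}^*-J_{x'}\|_F^2\le2,$$
and the first bound also holds for $c'$. By Lemma 5(a) and (c), w.h.p. each of $G(c)$, $G(c')$ and $P_{x'}$ differs from its starred version by $o(1)$ in $\|\cdot\|_2$. All have bounded operator norm by (9). So for each $M$ in (11), w.h.p.
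$$\tau\big(M^*\Delta_x^*(G^*(c))\big)=\tau\big(M\Delta_x^*(G(c))\big)+o(1)=o(1).$$
The last step is Lemma 5(b), applied conditionally on $\mathbf G$. Equality of the laws proves (11) for fixed parameters.

Now let $\mathcal A$ be the set of samples satisfying (9), satisfying (11) at these parameters, and having $\sigma_{\min}(J_x),\sigma_{\min}(J_{x'})\ge b$. By (8), $\mathbf G$ is within $d^{1/4}$ of $\mathcal A$, except with probability $e^{-\Omega(d^{3/2})}$. This allows a union bound over a $1/d$-net of admissible $(x,x',c,c')$, which has size $e^{O(d\log d)}$.

Starting from a sample in $\mathcal A$, move the sample by at most $d^{1/4}$ and the parameters by at most $1/d$. By (9) and Lemma 5(c), each of $G(c),G(c'),P_x,P_{x'}$ changes by $o(1)$ in $\|\cdot\|_2$. Their operator norms are bounded for both samples, so (11) holds for all parameters. ∎

### C. The Threshold

**Theorem 2.** *Assume (A1) and (A2), and fix $\delta\in(0,1)$.*

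*(i) If $K\le(1-\delta)d$, then w.h.p. $\mathcal E_+=\mathcal E_{\rm LJ}$. On this event, for every initial $\alpha$, the outer ellipsoids $\mathcal E(Q(g^n(\alpha)))$ converge to $\mathcal E_{\rm LJ}$, and*
$$\log\frac{\mathrm{vol}(\mathcal E(Q(g^n(\alpha))))}{\mathrm{vol}(\mathcal E_{\rm LJ})}\le\frac d{2^{n+1}}\,d_{\rm H}(\alpha,\alpha^+).$$

*(ii) If $K\ge m:=\lceil(1+\delta)d\rceil$, then w.h.p. $\mathcal Z$ lies in the interior of $\mathcal E_+$, and*
$$\gamma\,\frac{d\,s_m}{\sum_ks_k}\le\log\rho\le\frac1\nu+o(1),$$
*where $\gamma>0$ depends only on $\nu$ and $\delta$.*

*Proof of (i).* We work on the event where Lemmas 4 and 6 hold, with $d$ large. It suffices to prove $\rho=1$. The convergence statements then follow from Proposition 1 and (4).

Every $C\in\mathcal C$ has the form $\tau(C)I+G(c)$. Since $\tau(XC)=0$, Lemma 4 gives
$$|\tau(C)|=o(1)\|C\|_2,\qquad|c|=O(\|C\|_2),\qquad\|C\|\le A'\|C\|_2\tag{12}$$
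for a constant $A'\ge1$. Thus (11) also holds with $G(c),G(c')$ replaced by any $C,C'\in\mathcal C$ of bounded $\|\cdot\|_2$-norm.

*Step 1: every direction correlates with a contact direction.* Let $x$ be a unit vector, let $C\in\mathcal C$ have $\|C\|_2=1$, and put $Y:=P_xCP_x$. By (11) and (12),
$$\tau(Y)=o(1),\qquad\tau(Y^2)=\tau(CY)=\theta^2+o(1),\qquad\|Y\|\le A'.$$
The negative part of $Y$ therefore has normalized trace $(\|Y\|_1-\tau(Y))/2\ge\delta^2/(3A')$. Fix $\kappa>0$ with $\kappa(1+2A')<\delta^2/(3A')$. Then $Y$ must have more than $2\kappa d$ eigenvalues below $-\kappa$. Intersecting the span of their eigenvectors with a given subspace proves the following.

**(N)** *For every unit $x$ and nonzero $C\in\mathcal C$, each subspace of codimension at most $2\kappa d$ contains a unit vector $y\in\mathrm{range}\,P_x$ with $y^\top Cy<-\kappa\|C\|_2$.*

By (12), $\|q(v)\|_2\le A'$ for unit $v$. So by Lemma 3, every subspace $\mathcal U\subset v^\perp$ of codimension at most $2\kappa d$ contains a vector $u$ with
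$$v+u\in\mathcal V,\qquad|u|^2\le A'/\kappa.\tag{13}$$
In particular, $\mathcal V\ne\{0\}$.

*Step 2: normalizing $H$.* Suppose $\rho>1$, and take $H$ from Lemma 1. Replace it by an element of $H+\mathcal C$ of least $\|\cdot\|_1$-norm. It still satisfies (5), so it is nonzero, and we scale it to $\|H\|_1=1$.

By duality of the trace and operator norms, there is a symmetric $S_0$ with $\|S_0\|\le1$, $\tau(S_0H)=1$, and $\tau(S_0C)=0$ for all $C\in\mathcal C$. Put $S:=I+S_0$. Using $\tau(XH)=0$ and Lemma 4(b), we obtain
$$0\preceq S\preceq2I,\quad\tau(H)=o(1),\quad\tau(SH)=1+o(1),\quad\tau(SC)=\tau(C)\ \ (C\in\mathcal C).\tag{14}$$

Let $\mathcal U_0$ be the spectral subspace of $H$ for $[-1/\kappa,1/\kappa]$. Its codimension is at most $\kappa d$. If $\lambda_{\max}(H)>1/\kappa$, apply (13) to a top eigenvector $v$ and $\mathcal U=\mathcal U_0$. Then
$$0>(v+u)^\top H(v+u)\ge\lambda_{\max}(H)-A'/\kappa^2.$$
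In either case, $H\preceq\Lambda_0I$ with $\Lambda_0:=A'/\kappa^2$.

*Step 3: removing large negative eigenvalues.* Let $\eta=o(1)$ be a deterministic upper bound for both $\ell/d$ and the error in Lemma 6(a). Let $N(t)$ be the fraction of eigenvalues of $H$ below $-t$. Since $\int_0^\infty N(t)\,dt\le1$, there is $\Lambda\in[\Lambda_0,\eta^{-1/2}]$ with
$$\Lambda N(\Lambda)\le\frac1{\log(\eta^{-1/2}/\Lambda_0)}=o(1).\tag{15}$$
Let $\mathcal W$ be the spectral subspace for the eigenvalues below $-\Lambda$. Obtain $H'$ from $H$ by replacing those eigenvalues by zero. Then $H'\succeq H$ and $\|H'\|\le\Lambda$. Also $H'=H$ on $\mathcal W^\perp$, which contains $\mathcal U_0$.

*Step 4: choosing a typical tangent space.* For $i=1,\dots,\ell$ in turn, apply Lemma 2 to $H$ and
$$\mathcal U_i:=\mathcal W^\perp\cap\{x_1,\dots,x_{i-1}\}^\perp.$$
This gives orthonormal vectors $x_i\in\mathcal U_i$ and matrices $C_i\in\mathcal C$ such that
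$$y^\top(H'-C_i)y\le0\quad\text{for all }y\in\mathcal U_i\cap\mathrm{range}\,P_{x_i}.\tag{16}$$
The subspace $\mathcal U_0\cap\mathcal U_i$ has codimension at most $\kappa d+\ell\le2\kappa d$. If $C_i\neq0$, then (N) and (16) give a unit vector $y$ in it with
$$-1/\kappa\le y^\top H'y\le y^\top C_iy<-\kappa\|C_i\|_2.$$
Hence $\|C_i\|_2\le\kappa^{-2}$ for all $i$.

The matrices $Y_i:=\Delta_{x_i}(C_i)$ are therefore bounded, and (11) gives $\tau(Y_iY_j)=o(1)$ for $i\ne j$. With suitable signs, Cauchy–Schwarz yields
$$\frac1\ell\sum_i|\tau(SY_i)|\le2\,\Big\|\frac1\ell\sum_i\pm Y_i\Big\|_2=o(1).$$
By Lemma 6(a), at least half of the indices satisfy $|\tau(S\Delta_{x_i}(H'))|\le2\Lambda\eta=o(1)$. Among these, choose $i$ minimizing $|\tau(SY_i)|$. For $M:=H'-C_i$, we then have
$$\tau(S\Delta_{x_i}(M))=o(1).\tag{17}$$

*Step 5: the contradiction.* Let $\hat P$ be the projection onto $\mathcal U_i\cap\mathrm{range}\,P_{x_i}$. By (16), $\hat PM\hat P\preceq0$.

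We have $\|P_{x_i}-\hat P\|_1\le N(\Lambda)+\ell/d$ and $\|M\|=O(\Lambda)$. By (15) and $\Lambda\ell/d\le\sqrt\eta$, replacing $\hat P$ by $P_{x_i}$ changes $\tau(S\hat PM\hat P)$ by $o(1)$. So (17) gives
$$0\ge\tau(S\hat PM\hat P)=\theta^2\tau(SM)+\theta(1-\theta)\tau(S)\tau(M)+o(1).$$
Since $H'\succeq H$ and $S\succeq0$, (12) and (14) give $\tau(SM)\ge1-o(1)$ and $\tau(M)\ge-o(1)$. The right side is thus at least $\delta^2-o(1)>0$. This contradiction proves $\rho=1$. ∎

*Proof of (ii).* By Lemma 4(b), $\|B_k\|/\tau(B_k)=(1+o(1))/t_k$. Since $\sum_k\tau(B_k)=1$ and $t_k\ge\nu$, Theorem 1 gives the upper bound.

For the lower bound, put $\xi(x):=(x^\top G_kx)_{k\le m}$ and $t:=(t_k)_{k\le m}$. We claim that for a constant $\varepsilon\in(0,1)$, w.h.p.
$$|\xi(x)-\sigma t|\ge\varepsilon\quad\text{for all unit }x\text{ and all }\sigma\in\mathbb R.\tag{18}$$
Apply Lemma 4(a) to the first $m\le2d$ matrices. It shows that, on the unit sphere, $\xi$ is $2A$-Lipschitz and $|\xi|\le A$. So a violation of (18) has $|\sigma t|\le A+1$. It then yields a pair $(x,\sigma)$ with $|\xi(x)-\sigma t|\le2\varepsilon$ in a fixed net of at most $(A''/\varepsilon)^{d+1}$ pairs, where $A''$ does not depend on $\varepsilon$.

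For fixed $x$, the coordinates $\xi_k(x)$ are independent. Each has the law of $\sum_i\lambda_i(G_k)(y_i^2-1)/|y|^2$, with $y$ standard Gaussian. By Lyapunov's central limit theorem, the law of $\sqrt d\,\xi_k(x)$ is within $o(1)$ of $\mathcal N(0,2\tau(G_k^2))$ in bounded Lipschitz distance, uniformly in $k$. This normal law has density at most $(4\pi\nu)^{-1/2}$. So for fixed $\varepsilon$ and large $d$,
$$\sup_{a\in\mathbb R}\mathbb E\exp\big(-d(\xi_k(x)-a)^2/\varepsilon^2\big)\le\varepsilon/\sqrt\nu .$$
By Markov's inequality and a union bound, the net contains such a pair with probability at most
$$(A''/\varepsilon)^{d+1}\,e^{4d}\,(\varepsilon/\sqrt\nu)^m.$$
Since $m\ge(1+\delta)d$, this tends to zero for small enough $\varepsilon$. This proves (18).

Now let $x$ be any unit vector, and define
$$r_k:=\frac{\sqrt{x^\top Q_kx}}{\alpha_k^+\sqrt{x^\top Q_+x}},\qquad\bar r:=\sum_k\alpha_k^+r_k=\frac{h(x)}{\sqrt{x^\top Q_+x}}\le1.$$
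Since $\sum_k\alpha_k^+r_k^2=1$,
$$1-\bar r^2=\sum_k\alpha_k^+(r_k-\bar r)^2.\tag{19}$$
Put $\omega:=x^\top X^{-1}x$ and $p_k:=\tau((X-I)G_k)$. Lemma 4 gives $\omega=1+o(1)$ and $\sum_{k\le m}p_k^2\le A^2\|X-I\|^2=o(1)$.

By (3), $t_k+\xi_k(x)=\omega(t_k+p_k)r_k^2$ for $k\le m$. Thus $r_k=O(1)$, and
$$\xi_k(x)-(\omega\bar r^2-1)t_k=\omega\bar r^2p_k+\omega(t_k+p_k)(r_k+\bar r)(r_k-\bar r).$$
So (18) bounds $\sum_{k\le m}(r_k-\bar r)^2$ below by a positive constant. By (19) and Lemma 4(b), there is a constant $\gamma>0$ such that, for all unit $x$,
$$1-\bar r^2\ge\mu:=2\gamma\,s_m\Big/\sum_ks_k .$$
Hence $\mathcal Z\subset\sqrt{1-\mu}\;\mathcal E_+$, and $\log\rho\ge-\frac d2\log(1-\mu)\ge d\mu/2$. ∎

**Remark 2.** The ratio $\rho$ is unchanged when one invertible linear map is applied to all summands, so the threshold also holds for such images of the model. By the equivalence in [6], the bounds on $\rho$ in Theorems 1 and 2 hold for the SDP of [7] as well.

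## V. Examples

### A. Gaussian Shape Matrices

Let $Q_k=M_k^\top M_k/d$, where the $M_k$ are independent $d\times d$ standard Gaussian matrices. Suppose $K/d\to a\in(0,\infty)$. By the standard Wishart limits and Gaussian concentration, w.h.p. and uniformly in $k$,
$$\|Q_k\|=4+o(1),\qquad\tau(Q_k)=1+o(1),\qquad\tau(Q_k^2)=2+o(1).$$
Given the spectra, the orientations are independent and Haar distributed. Assumptions (A1) and (A2) hold with $\nu=1/17$. So w.h.p. $\rho=1$ if $a<1$. If $a>1$, then w.h.p. $\rho$ lies between two constants larger than one.

### B. A Reach Set

In (1), let $x(0)=0$ and $u(t)\in\mathcal E(D)$, where $D$ satisfies (A1). Let the $F(t)$ be independent Haar rotations. Their successive partial products are again independent and Haar distributed. Hence, after one common random rotation, the reach set at time $K$ follows the model of Section IV, and (A2) holds whenever $K\to\infty$.

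For such horizons, w.h.p. the iteration (2) converges to the Löwner–John ellipsoid of the reach set if $K\le(1-\delta)d$, and does not if $K\ge(1+\delta)d$.

## VI. Conclusions

Run jointly over all weights, the fixed point iteration of [3] converges geometrically for any number of summands. Its limit has volume within a factor $e^{\min\{K,\chi\}}$ of the Löwner–John ellipsoid in every dimension. For randomly oriented summands satisfying (A1) and (A2), the two ellipsoids coincide with high probability below a sharp threshold at $K/d=1$. The threshold is asymptotic in $d$, and the critical window $K=(1+o(1))d$ remains open.
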